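# A simple proof of the asymptotic normality of the entropy-based Choquet integral by means of likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kojadinovic [7] showed that the Choquet integral with entropy-based weights has a strongly consistent and asymptotically normal plug-in estimator when the profiles are drawn independently from a distribution on a finite set that is not a Dirac mass. We deduce both conclusions, with the same variance, from one linear identity and one counting bound, without Taylor expansions or multivariate limit theorems.

*Key words:* Multicriteria decision making; Choquet integral; entropy; likelihood ratio; central limit theorem.

## 1 Introduction

Let $N=\{c_1,\dots,c_q\}$ be a set of *criteria*, each scored on the scale $\{1,\dots,m\}$. An alternative is described by its *profile*, the vector of its $q$ scores. The Choquet integral [2] turns a profile into a global score once every subset of criteria has received a weight.

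Kojadinovic [7] views the criteria as random variables and weights a subset by its entropy divided by the entropy of $N$. The global score of a fixed profile is then a function $C(p)$ of the joint distribution $p$ of the criteria. It is estimated by $C(\hat p)$, where $\hat p$ is the empirical distribution of $n$ independent profiles.

**Example** *Students receive the mark 1 or 2 in each of two subjects. The profiles $(1,1)$, $(1,2)$ and $(2,2)$ have probabilities $1/2$, $1/4$ and $1/4$, and $(2,1)$ never occurs. How accurately do the marks of $n$ students determine the global score of the profile $(1,2)$?*

The main theorem of [7], its Proposition 5, answers such questions. If $p$ is not a Dirac mass, then $C(\hat p)$ converges almost surely to $C(p)$ and is asymptotically normal, with a variance expressed through the gradient of $C$. The proof, which builds on Morales et al. [11], uses the *delta method*: a central limit theorem is obtained for the $m^q$-dimensional vector $\hat p$ and then carried through a Taylor expansion of $C$.

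We give a proof in which the convergence of $\hat p$ plays no part. It rests on two observations. First, the estimation error, multiplied by the estimated entropy of $N$, is *exactly* a linear form in the estimated entropies. Second, each estimated entropy is almost surely within $O(n^{-1}\ln n)$ of an average of independent variables, because $\hat p$ has only polynomially many possible values. The theorem thus reduces to the law of large numbers and the central limit theorem for bounded real variables.

Both observations come from earlier ideas. Subtracting the true ratio times the denominator is the classical treatment of ratio estimators (see e.g. Fieller [5]). The asymptotic normality of a single estimated entropy goes back to Basharin [1]. Its decomposition into an average and a relative entropy is used by Paninski [12], Gabrielli et al. [6] and Miao and Yu [10], whose arguments are the closest to ours. Kontoyiannis and Skoularidou [9] treat mutual and directed information. The counting bound belongs to the *method of types* [3, Chapter 12], and Kontoyiannis [8] obtains limit theorems for code lengths through a similar comparison with the log-likelihood. Our contribution is to combine these ideas into a short, self-contained proof of the theorem of [7].

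Sections 2 and 3 introduce the Choquet integral and the weights. Section 4 contains the proof, followed by two consequences and a comparison with the earlier arguments.

## 2 The Choquet integral as a linear form

Fix a profile $x\in\mathbb R^q$ and number the criteria so that $x_1\le\dots\le x_q$. Put $x_0=0$ and $A_i=\{c_i,\dots,c_q\}$. By a *set function* we mean a real function on the nonempty subsets of $N$.

**Definition 1** *The Choquet integral of $x$ with respect to a set function $\mu$ is*
$$C_x^\mu:=\sum_{i=1}^q (x_i-x_{i-1})\,\mu(A_i).$$

The only property that we need is the linearity of $\mu\mapsto C_x^\mu$.

## 3 Weights of the criteria in terms of information

Let $p$ be the distribution of the random profile $\vec N=(c_1,\dots,c_q)$, let $\Omega\subseteq\{1,\dots,m\}^q$ be its support, and let $K=|\Omega|$. We write $k_S$ for the restriction of a profile $k$ to a subset $S$ of criteria. A vector $r=(r_k)_{k\in\Omega}$ of nonnegative numbers has marginals
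$$r^S(a):=\sum_{k\in\Omega:\ k_S=a}r_k .$$

**Definition 2** *The entropy of $r$ and the information of a profile $k\in\Omega$ are the set functions*
$$h_r(S):=-\sum_a r^S(a)\ln r^S(a),\qquad \ell_k(S):=-\ln p^S(k_S),$$
*where $0\ln 0=0$.*

Write $h=h_p$. By definition, the entropy is the mean information:
$$h=E[\ell_{\vec N}].\tag{1}$$

As in [7], we assume that $p$ is not a Dirac mass, that is, $h(N)>0$. The weight of $S$ is $\nu(S):=h(S)/h(N)$. The global score $C_x^\nu$ is therefore $C(p)$, where
$$C(r):=\frac{C_x^{h_r}}{h_r(N)}.$$
When $h_r(N)=0$, we give $C(r)$ an arbitrary fixed value.

## 4 Estimation of the global score from a sample of profiles

### 4.1 Preliminaries

Let $\vec N_1,\vec N_2,\dots$ be independent $\Omega$-valued profiles with distribution $p$, and let $\hat p$ be the empirical distribution of the first $n$ of them.

Besides the inequality of arithmetic and geometric means, Markov's inequality and the first Borel–Cantelli lemma, we use two textbook facts about real random variables [4].

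- If $Z_1,Z_2,\dots$ are independent, identically distributed (i.i.d.), bounded and centered, then $n^{-1}\sum_{j\le n}Z_j\to0$ almost surely, and $n^{-1/2}\sum_{j\le n}Z_j\to\mathcal N(0,E[Z_1^2])$ in distribution. Here $\mathcal N(0,0)$ is the Dirac mass at $0$.
- If $W_n\to W$ in distribution, while $U_n\to u\in\mathbb R$ and $V_n\to0$ almost surely, then $U_nW_n+V_n\to uW$ in distribution (Slutsky's lemma).

### 4.2 The estimation error as a linear form

Define a nonrandom linear form on set functions by
$$L(\mu):=C_x^\mu-C(p)\,\mu(N).$$
Whenever $h_r(N)\ne0$, the definition of $C(r)$ gives
$$C(r)-C(p)=\frac{L(h_r)}{h_r(N)}.\tag{2}$$
In particular, $L(h)=0$.

### 4.3 The estimated entropies as averages

**Proposition 3** *For every nonempty $S\subseteq N$, almost surely as $n\to\infty$,*
$$h_{\hat p}(S)=\frac1n\sum_{j=1}^n\ell_{\vec N_j}(S)+O\!\left(\frac{\ln n}{n}\right).$$

**Proof.** Let $\vec S_j$ be the restriction of $\vec N_j$ to $S$. For a probability distribution $r$ on $\Omega$, consider the likelihood ratio
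$$R_n(r):=\prod_{j=1}^n\frac{r^S(\vec S_j)}{p^S(\vec S_j)}.$$
Each value $a$ occurs $n\hat p^S(a)$ times among $\vec S_1,\dots,\vec S_n$, so
$$\frac1n\sum_{j=1}^n\ell_{\vec N_j}(S)-h_{\hat p}(S)=\frac1n\ln R_n(\hat p).$$
It is thus enough to show that, almost surely, $1\le R_n(\hat p)\le(n+1)^{K+2}$ for all large $n$.

The lower bound follows from the inequality of arithmetic and geometric means:
$$R_n(\hat p)^{-1/n}\le\frac1n\sum_{j=1}^n\frac{p^S(\vec S_j)}{\hat p^S(\vec S_j)}=\sum_{a:\ \hat p^S(a)>0}p^S(a)\le1.$$

For the upper bound, note that if $r$ is fixed, then $R_n(r)$ is a product of independent nonnegative factors of mean $\sum_a r^S(a)=1$, and so has mean $1$. The vector $\hat p$ has at most $(n+1)^K$ possible values $r$, and $R_n(\hat p)$ is at most the sum of the corresponding $R_n(r)$. Hence $E[R_n(\hat p)]\le(n+1)^K$. By Markov's inequality, the upper bound fails with probability at most $(n+1)^{-2}$. By the Borel–Cantelli lemma, it almost surely fails for only finitely many $n$. $\square$

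### 4.4 Consistency and asymptotic normality of $C(\hat p)$

For $k\in\Omega$, let $C'_k(p)$ be the partial derivative of $C(r)$ with respect to $r_k$ at $r=p$. Its existence is checked below. As in [7], the components of the gradient $C'(p)$ outside $\Omega$ are set to zero, and $\Lambda:=\operatorname{diag}(p)-pp^t$. The following statement is [7, Proposition 5].

**Proposition 4** *Let $p$ be any distribution on $\{1,\dots,m\}^q$ other than a Dirac mass, and let $\hat p$ be the empirical distribution of $n$ independent profiles drawn from $p$. Then $C(\hat p)\to C(p)$ almost surely, and*
$$n^{1/2}\big(C(\hat p)-C(p)\big)\to\mathcal N\big(0,\sigma_C^2(p)\big)\quad\textit{in distribution},$$
*where*
$$\sigma_C^2(p):=C'(p)^t\Lambda\,C'(p)=\sum_k C'_k(p)^2p_k-\Big(\sum_kC'_k(p)\,p_k\Big)^2.$$

**Proof.** The real variables $Z_j:=L(\ell_{\vec N_j})$ are i.i.d. and bounded, and by (1) their mean is $L(h)=0$. By Proposition 3, (1) and the law of large numbers, $h_{\hat p}(N)\to h(N)>0$ almost surely. So, almost surely, (2) applies to $r=\hat p$ for all large $n$. Proposition 3 and the linearity of $L$ then give
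$$C(\hat p)-C(p)=\frac1{h_{\hat p}(N)}\cdot\frac1n\sum_{j=1}^nZ_j+O\!\left(\frac{\ln n}{n}\right)\quad\text{almost surely.}\tag{3}$$
Consistency follows from (3) by the law of large numbers. Asymptotic normality, with variance $E[Z_1^2]/h(N)^2$, follows from (3) by the central limit theorem and Slutsky's lemma.

It remains to recognize this variance. For $k\in\Omega$, the coordinate $r_k$ enters $h_r(S)$ only through the term $a=k_S$, whose derivative at $p$ is $\ell_k(S)-1$. Since the numerator in (2) vanishes at $p$,
$$C'_k(p)=\frac{L(\ell_k)-L(\mathbf 1)}{h(N)},$$
where $\mathbf 1$ is the constant set function $1$. As $L(\mathbf 1)$ does not depend on $k$,
$$\sigma_C^2(p)=\operatorname{Var}\big[C'_{\vec N_1}(p)\big]=\frac{E[Z_1^2]}{h(N)^2}.\qquad\square$$

The derivative of the entropy is printed with the opposite sign in [7, Section 4.4]. That replaces $C'(p)$ by $-C'(p)$ and leaves $\sigma_C^2(p)$ unchanged.

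### 4.5 Computation of the variance

The proof expresses the variance as a sum of squares:
$$\sigma_C^2(p)=\frac1{h(N)^2}\sum_{k\in\Omega}p_k\,L(\ell_k)^2.\tag{4}$$
Hence $\sigma_C(p)=0$ if and only if $L(\ell_k)=0$ for every $k\in\Omega$. In that case, (3) shows that $C(\hat p)-C(p)=O(n^{-1}\ln n)$ almost surely.

**Example (Continued)** *Here $h(\{c_2\})=\ln2$ and $h(N)=\frac32\ln2$. For $x=(1,2)$, we get $C(p)=5/3$ and $L(\mu)=\mu(\{c_2\})-\frac23\mu(N)$. Thus $L(\ell_k)$ equals $\frac13\ln2$ for $k=(1,1)$ and $-\frac13\ln2$ for the other two profiles. By (4), $\sigma_C(p)=2/9$.*

### 4.6 Estimation of importance and interaction indices

The proof uses nothing about $\mu\mapsto C_x^\mu$ except its linearity. Under the same assumptions, Proposition 4 and formula (4) therefore hold when this map is replaced by any linear form $F$ on set functions. The quantity estimated is then $F(\nu)$, and $L(\mu)=F(\mu)-F(\nu)\mu(N)$. This covers the weights $\nu(S)$, their Möbius coefficients, and the Shapley importance and interaction indices discussed in [7, Section 4.6].

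### 4.7 Comparison with the earlier arguments

The table lists what each proof needs, including the preparation in [7, Sections 4.3 and 4.4].

| Step | Proof in [7] | Present proof |
|---|---|---|
| Normal limit | Covariance matrix of $\hat p$, multivariate central limit theorem, Cramér–Wold theorem | Central limit theorem for one bounded real variable, Slutsky's lemma |
| Linearization | Multivariate Taylor expansion with a stochastic remainder | Identity (2) and the count in Proposition 3 |
| Consistency | Separate argument from the convergence of $\hat p$ and the continuity of $C$ | The same formula (3) |
| Empty cells | Comparison of the supports of $\hat p$ and $p$ | No separate argument, since $R_n$ involves only observed values |

We differentiate only once, after both limits have been established, in order to match the form in which [7] states the variance.

The simplest earlier argument that we know concerns a single entropy [6,10,12]. It bounds the relative entropy $n^{-1}\ln R_n(\hat p)$ by the $\chi^2$-divergence, whose mean is computed from the variances of the cell frequencies. That step is about as long as Proposition 3 and gives a remainder of order $1/n$, but only in probability. Strong consistency then needs an argument of its own, and the ratio of entropies still has to be handled. Here the almost sure bound serves both conclusions, and (2) deals with the ratio in one line.

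## 5 Conclusion

For independent profiles drawn from a distribution on a finite set that is not a Dirac mass, the error of the estimated Choquet integral is an average of bounded, centered i.i.d. variables, up to a convergent factor and an almost sure remainder $O(n^{-1}\ln n)$. This one representation yields both limits of [7, Proposition 5], including the cases of empty cells and zero variance.

The bound on the remainder in Proposition 3 grows linearly with the size $K$ of the support, which may be as large as $m^q$. The proof therefore does not remove the need for large samples when there are many criteria, a limitation already pointed out in [7].
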